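\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Two Margins from One Covariance:\\
A Short Proof of the Continuous-Dose Mixture Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the mixture theorem of \citet{yu} for
difference-in-differences with a continuous dose. The theorem writes the
two-period fixed-effects coefficient as a weighted average of two slopes, one
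among treated units and one between the treated and control means. The existing
derivation evaluates the numerator and denominator of the coefficient. We
evaluate neither. Instead we write the covariance of dose and regression
residual among treated units in two ways, and equating the two expressions gives
the mixture. The argument uses the normal equations and the fact that a mean is
the average of its group means. We obtain every part of the theorem, and its
staggered-adoption corollary, under the original assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a difference-in-differences design with a continuous treatment, doses differ
both between treated units and controls and among the treated. The two-way
fixed-effects (TWFE) regression pools these differences. The main result of
\citet[Theorem~3]{yu} says how. With two periods, the coefficient averages the
dose slope among treated units, called the response index, and the
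treated-control contrast divided by the mean treated dose. The weights are
positive and move with the untreated share.

We prove this result by computing one covariance, that of dose and the pooled
regression residual within the treated group. By linearity, it is proportional
to the gap between the coefficient and the response index. By the normal
equations, it is proportional to the gap between the coefficient and the scaled
contrast. The resulting linear equation is the mixture formula. No pooled
variance or covariance has to be evaluated or split into within-group and
between-group parts.

The statement and notation are those of \citet{yu}, whose proof expands the
pooled moments. The algebraic part of the theorem is also a two-group case of the
classical relation among total, within-group, and between-group regressions
\citep{robinson,duncan}. That relation rests on the law of total covariance and
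gives the shortest earlier derivation we know. Both derivations are already
elementary, so the saving here is one of steps, and
Remark~\ref{rem:comparison} identifies the steps removed. Earlier decompositions
of the same coefficient into dose-specific effects are due to \citet{cgbs},
henceforth CGBS.

The closest antecedent of our argument is \citet{lutzer}, as presented by
\citet{levy}. Lutzer shows that a least-squares line turns about a fixed point
when one observation is repeated. The reason is that an observation placed at the
origin drops out of the normal equation for the slope. We apply this observation
to the controls, all of whom have dose zero. Our addition is to rewrite the other
normal equation as a treated-control contrast, so that the two equations supply
exactly the two terms of a treated-group covariance.

Section~\ref{sec:setup} fixes notation and assumptions.
Section~\ref{sec:mixture} states the results, interprets the argument, and
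compares it with earlier ones, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} contains the complete proofs, which use no cited
result.

\section{Setup}\label{sec:setup}

This section describes the two-period problem and the staggered comparisons that
reduce to it.

\subsection{Two-period notation}

A unit has outcomes $Y_1,Y_2$ and receives a dose $D\ge0$ in the second period.
Put $Y=Y_2-Y_1$ and $T=\ind\{D>0\}$, so that controls have $D=0$, and let
$\rho=P(T=0)$. The subscripts $+$ and $0$ on moments denote conditioning on $T=1$
and $T=0$. Define
\[
  \mu_D=\E_+[D],\qquad
  V_D=\Var_+(D),\qquad
  \theta_R=\frac{\Cov_+(D,Y)}{V_D},\qquad
  \Delta_Y=\E_+[Y]-\E_0[Y].
\]
Here $\theta_R$ is the response index and $\Delta_Y$ is the level contrast. The
object of the theorem is the pooled slope
\[
  \beta=\frac{\Cov(D,Y)}{\Var(D)}.
\]
This is the TWFE coefficient on $D\ind\{s=2\}$, where $s$ indexes periods.
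Indeed, for time effects $\gamma_1,\gamma_2$ and slope $b$, minimizing a unit's
sum of squared residuals over its own fixed effect leaves
$\{Y-(\gamma_2-\gamma_1)-bD\}^2/2$.

With potential outcomes $Y_s(d)$, write $U=Y_2(0)-Y_1(0)$ for the untreated
change and $\tau(d)=Y_2(d)-Y_2(0)$ for the effect of dose $d$. The level margin
is $\tau_L=\E_+[\tau(D)]$.

\subsection{Assumptions}

The following conditions are Assumptions~1--4 of \citet{yu}.

\begin{assumption}[Positivity and moments]\label{ass:moments}
$0<\rho<1$ and $\E[Y^2+D^2]<\infty$.
\end{assumption}

\begin{assumption}[Dose variation]\label{ass:variation}
$V_D>0$.
\end{assumption}

\begin{assumption}[Potential outcomes]\label{ass:consistency}
$Y_1=Y_1(0)$, $Y_2=Y_2(D)$, and $\E[U^2+\tau(D)^2]<\infty$.
\end{assumption}

\begin{assumption}[Level parallel trends]\label{ass:pt}
$\E_+[U]=\E_0[U]$.
\end{assumption}

Under the first two assumptions, $D$ and $Y$ are square integrable in each group,
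$\mu_D>0$, and $D$ is not constant. Thus $\beta$, $\theta_R$, and
$\Delta_Y/\mu_D$ are well defined. The last two assumptions serve only to give
$\Delta_Y$ a causal meaning.

\subsection{Cohort-time comparisons}

In a longer panel, let $G$ be the adoption date. Adopters keep a fixed dose
$D>0$, and units that never adopt have $(G,D)=(\infty,0)$. Write $Y_s(h,d)$ for
the period-$s$ outcome under adoption date $h$ and dose $d$. A cell $c=(g,t)$,
with $2\le g\le t$, compares the groups $G=g$ and $G>t$. Let $P_c$ be the
distribution conditional on their union, and set
\[
\begin{aligned}
  Y_c&=Y_t-Y_{g-1}, & D_c&=D\ind\{G=g\},\\
  U_c&=Y_t(\infty,0)-Y_{g-1}(\infty,0), &
  \tau_c(d)&=Y_t(g,d)-Y_t(\infty,0).
\end{aligned}
\]
Let $\mu_{D,g}$ and $V_g$ be the mean and variance of $D$ given $G=g$. The other
cell quantities are
\[
\begin{aligned}
  \rho_{g,t}&=P_c(G>t), &
  \theta_{R,g,t}&=\Cov(D,Y_c\mid G=g)/V_g,\\
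  \tau_{L,g,t}&=\E[\tau_c(D)\mid G=g], &
  \delta_{L,g,t}&=\E[Y_c\mid G=g]-\E[Y_c\mid G>t].
\end{aligned}
\]

\begin{assumption}[Panel potential outcomes]\label{ass:panel}
$Y_s=Y_s(G,D)$ in every period, and $Y_s(h,d)=Y_s(\infty,0)$ whenever $s<h$.
\end{assumption}

\section{Why the coefficient is a mixture}\label{sec:mixture}

This section states the theorem, explains where its weight comes from, and
relates the argument to earlier calculations.

\subsection{The mixture theorem}

\begin{theorem}[TWFE mixture; Yu, 2026, Theorem 3]\label{thm:mixture}
Let Assumptions~\ref{ass:moments} and~\ref{ass:variation} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With $\lambda=V_D/(V_D+\rho\mu_D^2)$,
\begin{equation}\label{eq:mixture}
  \beta
  =\frac{V_D\theta_R+\rho\mu_D\Delta_Y}{V_D+\rho\mu_D^2}
  =\lambda\theta_R+(1-\lambda)\frac{\Delta_Y}{\mu_D}.
\end{equation}
\item If Assumptions~\ref{ass:consistency} and~\ref{ass:pt} also hold, then
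$\Delta_Y=\tau_L$ and $\beta=\lambda\theta_R+(1-\lambda)\tau_L/\mu_D$.
\item If $\rho$ varies and the distribution of $(D,Y)$ within each group does
not, then
\[
  \frac{\partial\beta}{\partial\rho}
  =\frac{\mu_DV_D(\Delta_Y-\mu_D\theta_R)}{(V_D+\rho\mu_D^2)^2}.
\]
\end{enumerate}
\end{theorem}

The proof reaches \eqref{eq:mixture} in the form
\[
  V_D(\theta_R-\beta)=-\rho\mu_D(\Delta_Y-\beta\mu_D).
\]
Both sides equal $\Cov_+(D,\varepsilon)$, where $\varepsilon$ is the pooled
residual. On the left, $\theta_R-\beta$ is the response index of the residual. On
the right, $\Delta_Y-\beta\mu_D$ is its level contrast. A least-squares line that
understates one of the two comparisons must therefore overstate the other.

\begin{corollary}[Cellwise mixture; Yu, 2026, Corollary 1]\label{cor:cell}
Let the cell $c=(g,t)$ satisfy $P(G=g)>0$, $P(G>t)>0$, and $V_g>0$, with $Y_c$
and $D_c$ square integrable under $P_c$. Then the slope of $Y_c$ on a constant
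and $D_c$ under $P_c$, which is the cell's TWFE coefficient, equals
\[
  \lambda_{g,t}\theta_{R,g,t}
  +(1-\lambda_{g,t})\frac{\delta_{L,g,t}}{\mu_{D,g}},
  \qquad
  \lambda_{g,t}=\frac{V_g}{V_g+\rho_{g,t}\mu_{D,g}^2}.
\]
Suppose in addition that Assumption~\ref{ass:panel} holds, that $U_c$ is square
integrable in both groups and $\tau_c(D)$ in cohort $g$, and that
$\E[U_c\mid G=g]=\E[U_c\mid G>t]$. Then $\delta_{L,g,t}=\tau_{L,g,t}$.
\end{corollary}

\subsection{Geometric interpretation of the weight}

The argument can also be drawn, although the proof does not rely on the picture.
Let $M=\E_+[(D,Y)]$ be the treated mean. The two normal equations say that the
regression line contains the pooled mean $A$ and the dose-weighted mean $B$.
Controls have no weight in $B$, and
\[
  A=\E[(D,Y)]=M-\rho\,(\mu_D,\Delta_Y),
  \qquad
  B=\frac{\E_+[D\,(D,Y)]}{\mu_D}=M+\frac{V_D}{\mu_D}\,(1,\theta_R).
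\]
In Figure~\ref{fig:triangle}, the path from $A$ to $M$ has slope $\Delta_Y/\mu_D$
over a horizontal distance $\rho\mu_D$. It continues to $B$ with slope $\theta_R$
over a distance $V_D/\mu_D$. The coefficient $\beta$ is the average slope along
this path, and $\lambda$ is the fraction of the horizontal distance that lies to
the right of $M$. Raising $\rho$ slides $A$ toward the control mean and turns the
line about $B$, the population counterpart of Lutzer's pivot.

\begin{figure}[!htb]
\centering
\caption{The regression line as the third side of a triangle}
\label{fig:triangle}
\medskip
\begin{tikzpicture}[x=1.2cm,y=1.05cm,font=\small]
  \draw[->] (0,-0.7) -- (8.4,-0.7) node[right] {$D$};
  \draw[->] (0,-0.7) -- (0,4) node[above] {$Y$};
  \draw[dashed] (0,0) -- (4,3) -- (7,3.3);
  \draw[thick] (0,0.78) -- (8,3.66);
  \draw[dotted] (2,1.5) -- (2,-0.7) (4,3) -- (4,-0.7) (7,3.3) -- (7,-0.7);
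  \fill (0,0) circle (2pt) node[left] {$C$};
  \fill (2,1.5) circle (2pt) node[below right] {$A$};
  \fill (4,3) circle (2pt) node[above] {$M$};
  \fill (7,3.3) circle (2pt) node[below right] {$B$};
  \node at (2.2,2.6) {slope $\Delta_Y/\mu_D$};
  \node at (5.5,3.5) {slope $\theta_R$};
  \node at (5.4,2.25) {slope $\beta$};
  \draw[<->] (2,-0.2) -- node[above] {$\rho\mu_D$} (4,-0.2);
  \draw[<->] (4,-0.2) -- node[above] {$V_D/\mu_D$} (7,-0.2);
\end{tikzpicture}

\medskip
\begin{minipage}{0.9\textwidth}\footnotesize
\textit{Notes:} $C$, $A$, $M$, and $B$ are the control, pooled, treated, and
dose-weighted means of $(D,Y)$. The solid line is the pooled regression.
\end{minipage}
\end{figure}

\subsection{Comparison with earlier calculations}

\begin{remark}[Relation to earlier proofs]\label{rem:comparison}
\citet[Appendix~A.2]{yu} expresses $\E[D]$, $\E[D^2]$, $\E[Y]$, and $\E[DY]$
through group moments and combines them into
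\[
  \Var(D)=(1-\rho)(V_D+\rho\mu_D^2),
  \qquad
  \Cov(D,Y)=(1-\rho)(V_D\theta_R+\rho\mu_D\Delta_Y).
\]
The classical route reaches the same pair of formulas by invoking the law of
total covariance and evaluating its within-group and between-group terms. Both
then divide and cancel the factor $1-\rho$. One could also apply the
omitted-variable formula to the regression on $(1,D,T)$, but its auxiliary slope
$\Cov(D,T)/\Var(D)$ again requires the pooled moments.

Our proof needs neither displayed formula, no covariance decomposition, and no
auxiliary regression. Its only pooled product moment is $\E[D\varepsilon]$, which
is zero by the definition of $\beta$. The only quantity averaged over the two
groups is the residual itself, so the between-group factor $\rho(1-\rho)$ never
arises. The simplification concerns part~(i). Parts~(ii) and~(iii) and the
corollary follow from it by the same routine steps as in \citet{yu}.
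\end{remark}

\begin{remark}[Relation to CGBS]\label{rem:cgbs}
\citet[Remark~1]{yu} splits the CGBS weights into two components by a further
moment calculation. That calculation can be dropped as well. Let the treated dose
be continuous with lower endpoint $a$. As in \citet{yitzhaki}, the weights are
themselves regression slopes:
\[
  w_1(d)=\frac{\Cov(D,\ind\{D>d\})}{\Var(D)}\quad(d>a),
  \qquad
  w_0=\frac{\Cov(D,aT)}{\Var(D)}.
\]
Put $W(d)=\Cov_+(D,\ind\{D>d\})/V_D$. Taking $Y=\ind\{D>d\}$ and $Y=aT$ in
\eqref{eq:mixture} gives Yu's identities,
\[
  w_1(d)=\lambda W(d)+(1-\lambda)\frac{P(D>d\mid T=1)}{\mu_D},
  \qquad
  w_0=(1-\lambda)\frac{a}{\mu_D}.
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The mixture found by \citet{yu} can be read from the two normal equations within
the treated group. Because controls have dose zero, the slope equation holds in
that group unchanged. The intercept equation makes the group's mean residual
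equal to the untreated share times the residual's level contrast. Together they
determine one covariance, and with it the coefficient. They also show why the
controls matter only through their share and their mean outcome change: controls
enter the intercept equation alone.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\subsection{The mixture formula}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}(i)]
By the definition of $\beta$, the residual $\varepsilon=Y-\E[Y]-\beta(D-\E[D])$
satisfies $\E[D\varepsilon]=0$ and $\E[\varepsilon]=0$. Controls have $D=0$, so
the first equation gives $\E_+[D\varepsilon]=0$. The second reads
$(1-\rho)\E_+[\varepsilon]+\rho\E_0[\varepsilon]=0$, so
$\E_+[\varepsilon]=\rho(\E_+[\varepsilon]-\E_0[\varepsilon])
=\rho(\Delta_Y-\beta\mu_D)$. Hence
\begin{equation}\label{eq:key}
  V_D(\theta_R-\beta)
  =\Cov_+(D,\varepsilon)
  =0-\mu_D\E_+[\varepsilon]
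  =-\rho\mu_D(\Delta_Y-\beta\mu_D).
\end{equation}
Solving for $\beta$ gives \eqref{eq:mixture}.
\end{proof}

\subsection{The remaining claims}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}(ii) and (iii)]
Assumption~\ref{ass:consistency} gives $Y=U+\tau(D)$, with $\tau(0)=0$. Thus
$\Delta_Y=\tau_L+\E_+[U]-\E_0[U]$, which equals $\tau_L$ by
Assumption~\ref{ass:pt}. Substitution in \eqref{eq:mixture} proves~(ii).

In (iii), $\mu_D$, $V_D$, $\theta_R$, and $\Delta_Y$ are constants, and part~(i)
applies at every $\rho\in(0,1)$. It can be written as
\[
  \beta=\theta_R+\mu_D(\Delta_Y-\mu_D\theta_R)\,\frac{\rho}{V_D+\rho\mu_D^2},
\]
and the last fraction has derivative $V_D/(V_D+\rho\mu_D^2)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cell}]
Under $P_c$, the events $D_c>0$ and $D_c=0$ are $G=g$ and $G>t$, and $(D_c,Y_c)$
satisfies Assumptions~\ref{ass:moments} and~\ref{ass:variation}. The formula is
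Theorem~\ref{thm:mixture}(i) for this pair. Under Assumption~\ref{ass:panel},
$Y_c$ equals $U_c+\tau_c(D)$ on $G=g$ and $U_c$ on $G>t$. The two group means of
$U_c$ cancel in $\delta_{L,g,t}$, leaving $\tau_{L,g,t}$.
\end{proof}

\end{document}
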